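\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sT}{\mathsf{T}}
\begin{document}

\title{On approximating the secrecy capacity of networks with uniform wiretap sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single unicast over an acyclic network with unit capacity links, in which every node may generate randomness and any one link may be wiretapped. We prove that approximating the secrecy capacity to within an inverse polynomial additive error is PSPACE-hard. Codes may be nonlinear and of any length, and secrecy may be perfect, strong or weak. The proof sharpens the reduction of Huang, Ho, Langberg and Kliewer to an exact identity between capacities, and then establishes the same hardness for the common-rate capacity of multiple-unicast networks.
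\end{abstract}

\section{Introduction}
In secure network coding a source must deliver a message to a destination while hiding it from an eavesdropper who observes some of the links. Suppose that all links have unit capacity, the minimum cut is $\lambda$, and any $z$ links may be observed. The linear codes of Cai and Yeung \cite{CY} achieve rate $\lambda-z$, which is optimal when only the source generates randomness. When other nodes generate keys as well, the secrecy capacity lies between $\lambda-z$ and $\lambda$. Huang, Ho, Langberg and Kliewer \cite{HHLK,HHLK18} showed that locating it is difficult already for $z=1$. From a $K$-unicast problem they build a network whose secrecy capacity is $K$ exactly when the $K$-unicast problem is feasible at unit rate.

Their theorem concerns one exact threshold, and leaves open whether the secrecy capacity can be approximated efficiently to any desired accuracy. This paper shows that it cannot, unless $\mathrm{P}=\mathrm{PSPACE}$. We first determine the secrecy capacity of such a construction for every embedded acyclic problem with $K$ demands. It is $K-1+\rho$, where $\rho$ is the common-rate capacity of that problem, capped at $1$ (Theorem~\ref{th1}). Our main result is that $\rho$, and hence the secrecy capacity, is PSPACE-hard to approximate within an inverse polynomial additive error (Theorem~\ref{th2}). Two consequences concern the rate $\lambda-z$ of \cite{CY}. It is always within $z$ of the capacity, whereas an error of $z^{1-\eta}$ is PSPACE-hard to attain when $z$ is part of the input. For $z=1$, there are networks of secrecy capacity $\lambda$ in which linear codes exceed $\lambda-1$ by an arbitrarily small amount. We do not settle whether a constant additive error is hard for $z=1$.

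For nonuniform or restricted wiretap sets, Cui et al.\ \cite{CHK} proved that computing the secrecy capacity is NP-hard, and Chan and Grant \cite{CG} gave a reduction from general network coding. Chaudhuri et al.\ \cite{CLE} solved the case of a single key-generating node. Without secrecy, scalar linear solvability is NP-hard \cite{LL}, and Langberg and Sprintson \cite{LS} related the construction of approximately optimal codes to graph coloring. Several exact questions are now known to be undecidable: solvability of a network \cite{Li}, membership in the almost entropic cone \cite{Ya}, and whether the broadcast rate of an index coding problem is below a given integer \cite{Bag}. These theorems give no lower bound on the distance of an instance from the threshold, so they do not exclude an approximation scheme. We know of no earlier proof that approximating the multiple-unicast capacity, over all codes of all lengths, is even NP-hard.

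Our secure network uses the key cancellation and replacement of \cite{HHLK}. The embedded network enforces functional dependencies by a variant of the butterfly gadget of Dougherty and Zeger \cite{DZ}, and these dependencies encode group relations, as in \cite{Li,KY,Ya}. Two further steps produce the gap. First, in the spirit of the copying argument of Zhang and Yeung \cite{ZY}, we apply the encoders of a given code to a very large collection of independent messages. A converse proof may then be of any size, provided that its size \emph{per message} is polynomial. Second, we show that converse proofs of this kind exist. Potechin \cite{Po} showed that every Boolean function has a branching program of linear amortized size. We use a version of his construction, and prove that identities between such programs also have proofs of polynomial amortized size.

\section{Model}
A network is a directed acyclic graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, possibly with parallel links. In a code of length $n$ each link carries $n$ bits. These are a function of the incoming signals of its tail, any messages that originate there, and the private randomness of the tail. Messages are uniform, and all messages and private random variables are independent.

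In the secure problem a source $S$ sends a message $M$ of $\lfloor nR\rfloor$ bits to a destination $D$. Let $X(A)$ denote the signals on a set $A$ of links. The rate $R$ is feasible if there are codes with $n\to\infty$ and vanishing error probability such that, whenever $|A|\le z$, the leakage $I(M;X(A))$ is zero (perfect secrecy), $o(1)$ (strong secrecy) or $o(n)$ (weak secrecy). The secrecy capacity $C_z(\mathcal{G})$ is the supremum of the feasible rates. Every statement below holds under each of the three requirements.

A \emph{network coding problem} $\mathcal{N}$ has no secrecy requirement. It consists of a network, messages $j$ that originate at nodes $S_j$, and $K\ge1$ demands. Demand $i$ asks a node $T_i$ to decode message $j(i)$. It is a $K$-unicast problem if each message is demanded once. We write $\rho(\mathcal{N})$ for the supremum of the $R\in[0,1]$ such that all demands can be met with vanishing error probability when every message has $\lfloor nR\rfloor$ bits. Here we may assume that codes are deterministic, by fixing the best value of the private randomness.

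\section{Main Result}

\subsection{The secrecy capacity of the reduction}

\begin{dfn}
The network $\mathcal{G}(\mathcal{N})$ consists of $\mathcal{N}$, a source $S$, a destination $D$, and the following.
\begin{enumerate}
\item For each message $j$, a node $B_j$ and a link $(B_j,S_j)$.
\item For each demand $i$, nodes $A_i,A_i'$ and links
\[
(S,A_i),\quad (B_{j(i)},A_i),\quad (A_i,A_i'),\quad (T_i,A_i'),\quad (A_i',D),
\]
whose signals are denoted $\bm a_i,\bm b_i,\bm c_i,\bm d_i,\bm e_i$, in this order.
\item For each demand $i$, a node $P_i$ with links to $S$ and $A_i$, and a node $P_i'$ with links to $A_i'$ and $D$.
\end{enumerate}
\end{dfn}
This network is acyclic, and its minimum cut from $S$ to $D$ is $K$.

\begin{theorem}\label{th1}
For every acyclic network coding problem $\mathcal{N}$ with $K$ demands,
\[
C_1(\mathcal{G}(\mathcal{N}))=K-1+\rho(\mathcal{N}).
\]
\end{theorem}
\begin{proof}
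``$\le$''. Let $R$ be feasible with weak secrecy, and fix $i$. Let $\bm r$ be the randomness of $P_1',\dots,P_K'$ and $D$. The decoder is a function of $(\bm e_1,\dots,\bm e_K,\bm r)$, so $R\le K$, and Fano's inequality gives
\[
nR-o(n)\le I(M;\bm e_i,\bm r)+(K-1)n .
\]
The pair $(\bm e_i,\bm r)$ is computed from $(\bm c_i,\bm d_i)$ and randomness independent of $(M,\bm c_i,\bm d_i)$. Using the secrecy of $\bm c_i$,
\[
I(M;\bm e_i,\bm r)\le I(M;\bm c_i)+I(M;\bm d_i|\bm c_i)\le o(n)+I(M,\bm c_i;\bm d_i).
\]
Let $V_j$ be the tuple of signals leaving $B_j$. Then $(M,\bm c_i)$ is a function of $V_{j(i)}$ together with $M$ and the randomness of $S,A_i,P_1,\dots,P_K$. The latter variables are jointly independent of $(V_{j(i)},\bm d_i)$. Therefore
\begin{equation}\label{key}
I(V_{j(i)};\bm d_i)\ge I(M,\bm c_i;\bm d_i)\ge n(R-K+1)-o(n).
\end{equation}

In $\mathcal{N}$, node $S_j$ can play the part of $B_j$, and $T_i$ can compute $\bm d_i$. Repeated use of the code is thus a discrete memoryless channel with inputs $V_j$ and outputs $\bm d_i$. The $V_j$ are independent. Draw an independent random codebook for each message from the law of $V_j$, and let each $T_i$ treat the other messages as noise. By the channel coding theorem, every common rate below $\min_i I(V_{j(i)};\bm d_i)$ per use is achievable. Hence $\rho(\mathcal{N})\ge R-K+1$.

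``$\ge$''. Take a code for $\mathcal{N}$ of length $n$ with messages of $\ell\le n$ bits. Node $B_j$ draws a uniform $\ell$-bit key and sends it on all its links, and $\mathcal{N}$ delivers these keys as its messages. The source draws a uniform $U$ of $n-\ell$ bits. It splits $M$ into $K$ parts $M_i$ of $\ell$ bits and $K-1$ parts $M_i'$ of $n-\ell$ bits, and forms the packets
\[
(M_i,\;M_i'+U)\quad (i<K),\qquad (M_K,\;U).
\]
Packet $i$ travels along $S,A_i,A_i',D$. On the first link it is masked by an $n$-bit key from $P_i$, and on the last by an $n$-bit key from $P_i'$. On the middle link its first $\ell$ bits are masked by the key of $B_{j(i)}$. Node $A_i'$ removes this mask using the estimate sent by $T_i$.

Each signal is independent of $M$, and $D$ decodes correctly whenever all the $T_i$ do. The rate is $K-1+\ell/n$.
\end{proof}

\subsection{Hardness of approximation}

We reduce from games against nature \cite{Pa}. A \emph{game} consists of a 3-CNF formula $\varphi$ with $m\ge1$ clauses in variables $x_1,\dots,x_N$, and a set of indices called \emph{coins}. The variables are set in order. A coin variable is set uniformly at random, and any other variable is chosen by a player who sees the earlier ones. The \emph{value} is the largest probability with which the player can satisfy $\varphi$.

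It is PSPACE-hard to distinguish games of value $1$ from games of value at most $1/2$. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ \cite{Sha,She}. One writes the verifier's final test as a circuit, lets the player supply its gate values after all other moves, and takes for $\varphi$ the clauses that check the gates and the output.

\begin{theorem}\label{th2}
There are a constant $c>0$ and a polynomial-time algorithm that maps each game to an acyclic $K$-unicast problem $\mathcal{N}$, for some $K$, with the following properties. Put $\gamma=c/(mN^3)$.
\begin{enumerate}
\item If the value is $1$, then $\mathcal{N}$ has a binary linear code of rate $1$ with zero error, and $C_1(\mathcal{G}(\mathcal{N}))=K$.
\item If the value is at most $1/2$, then $\rho(\mathcal{N})\le1-\gamma$ and $C_1(\mathcal{G}(\mathcal{N}))\le K-\gamma$.
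\end{enumerate}
Consequently, for every fixed $\eta>0$ it is PSPACE-hard to approximate $C_1$ within an additive error $|\mathcal{E}|^{-\eta}$. The same holds for $\rho$ on multiple-unicast problems.
\end{theorem}

In particular, unless $\mathrm{P}=\mathrm{PSPACE}$, no algorithm finds $C_1$ within $\epsilon$ in time polynomial in $|\mathcal{E}|$ and $1/\epsilon$. We first construct $\mathcal{N}$ and prove part 1. The proof is completed in Section~\ref{sec:short}.

Let $Q=\{0,1\}^N$, and let $x^{\oplus i}$ be $x$ with its $i$th bit flipped. Given a finite set $\mathcal{Y}$ of \emph{wires}, take an indeterminate $y(x)$ over $\mathbb{F}_2$ for each $y\in\mathcal{Y}$ and $x\in Q$.

\begin{dfn}\label{def:rule}
A \emph{form} over $\mathcal{Y}$ assigns a linear expression to each $x\in Q$, and is of one of two kinds.
\begin{itemize}
\item A \emph{plain form} is $x\mapsto\sum_y c_y(x)\,y(x)$. At most $17$ wires occur in it, and its coefficients together depend on at most $4$ coordinates of $x$.
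\item A \emph{flip form at a coin $i$} is $x\mapsto y(x)+y'(x^{\oplus i})$, where $y\ne y'$.
\end{itemize}
We identify the wire $y$ with the form $x\mapsto y(x)$. A \emph{rule} $(\mathcal{P},f)$ consists of a set $\mathcal{P}$ of at most $18$ forms, the premises, and a form $f\notin\mathcal{P}$, the conclusion. One of the following must hold.
\begin{enumerate}
\item[(R1)] All these forms are plain, and there is a clause of $\varphi$ such that, for each $x$ satisfying that clause, $f(x)$ is in the span of the premises at $x$.
\item[(R2)] For some coin $i$, each of these forms is a flip form at $i$ or a plain form whose coefficients depend only on $x_1,\dots,x_i$. Moreover, for each $x$, $f(x)$ is in the span of the premises at $x$ and at $x^{\oplus i}$.
\end{enumerate}
\end{dfn}

\begin{dfn}
For an integer $k$, consider all forms and rules over $\{1,\dots,k\}$. The problem $\mathcal{N}_k$ has a message $Y_y$ for each wire $y$ and a message $W_r$ for each rule $r$. Each message has its own source node and its own terminal.
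\begin{enumerate}
\item For each form $f$ there is a link $(u_f,v_f)$, with signal $F_f$. Node $u_f$ has a link from the source of $Y_y$ for each $y$ occurring in $f$, and from the source of $W_r$ for each rule $r$ with conclusion $f$.
\item For $r=(\mathcal{P},f)$, the terminal of $W_r$ has links from the nodes $v_{f'}$ with $f'\in\mathcal{P}\cup\{f\}$, and from the sources of all $W_{r'}$ with $r'\ne r$.
\item The terminal of $Y_y$ has links from $v_y$ and from the sources of all $W_r$.
\end{enumerate}
\end{dfn}

A candidate rule involves a bounded number of wires and coordinates. Hence the rules can be listed, and $\mathcal{N}_k$ built, in time polynomial in $k$, $N$ and $m$. We make no attempt to keep the degree of the polynomial small.

\begin{lemma}\label{lem:yes}
If the value is $1$, then $\mathcal{N}_k$ has a binary linear code of rate $1$ with zero error.
\end{lemma}
\begin{proof}
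Fix a deterministic strategy that always wins, and let $\Omega\subseteq Q$ be the set of its plays. For a coin $i$ and $x\in\Omega$, let $\omega_i(x)\in\Omega$ be the play in which coin $i$ is reversed and all other coins are kept. Then $\omega_i$ is an involution, and $\omega_i(x)$ agrees with $x^{\oplus i}$ in the first $i$ coordinates.

Take messages in $\mathbb{F}_2^{\Omega}$. Define $f(Y)\in\mathbb{F}_2^\Omega$ by substituting, in the expression $f(x)$, the bit $Y_y(x)$ for $y(x)$ and the bit $Y_y(\omega_i(x))$ for $y(x^{\oplus i})$. For each rule $(\mathcal{P},f)$, the vector $f(Y)$ is a linear function of the $f'(Y)$, $f'\in\mathcal{P}$. For (R1) this holds because every play satisfies every clause. For (R2) it holds because the coefficients at $\omega_i(x)$ equal those at $x^{\oplus i}$.

Let $F_f=f(Y)+\sum_r W_r$, the sum being over the rules with conclusion $f$. The terminal of $Y_y$ subtracts the $W_r$ from $F_y$. For $r=(\mathcal{P},f)$, the terminal of $W_r$ recovers $f'(Y)$ for all $f'\in\mathcal{P}$, computes $f(Y)$, and then obtains $W_r$ from $F_f$.
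\end{proof}

\subsection{Upper bounds from derivations}

A rule allows us to \emph{derive} its conclusion once its premises are given or derived. The next lemma shows that derivations over any set of wires, however much larger than $k$, constrain the codes for $\mathcal{N}_k$.

\begin{lemma}\label{lem:lift}
Suppose that all wires of a finite set $\mathcal{Y}$ can be derived from $s$ given forms by at most $d$ applications of rules over $\mathcal{Y}$. Then $\rho=\rho(\mathcal{N}_k)$ satisfies
\[
|\mathcal{Y}|\,\rho\le s+d\,(1-\rho+2^{16}/k).
\]
\end{lemma}
\begin{proof}
Consider deterministic codes of a feasible rate $R\le1$, and let $W$ be the tuple of all $W_r$. Each $F_f$ is a function of $W$ and of the $Y_y$ with $y$ occurring in $f$. For $r=(\mathcal{P},f)$, let $F_{\mathcal{P}}$ be the signals of the premises, and let $W_{-r}$ be $W$ without $W_r$. Since $f\notin\mathcal{P}$, the message $W_r$ is independent of $(F_{\mathcal{P}},W_{-r})$. By Fano's inequality,
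\[
nR-o(n)\le I(W_r;F_f|F_{\mathcal{P}},W_{-r})\le n-H(F_f|F_{\mathcal{P}},W).
\]
Together with Fano's inequality at the terminal of $Y_y$, this gives
\begin{equation}\label{fd}
H(F_f|F_{\mathcal{P}},W)\le n(1-R)+o(n),\qquad H(Y_y|F_y,W)\le o(n).
\end{equation}

Take uniform messages $Z_y$, $y\in\mathcal{Y}$, of $\lfloor nR\rfloor$ bits, and a uniformly random labeling $\kappa:\mathcal{Y}\to\{1,\dots,k\}$. These are independent of one another and of $W$. For a form $f$ over $\mathcal{Y}$ define $\tilde F_f$ as follows. If $\kappa$ is injective on the wires of $f$, apply the encoding function of the relabeled form to $W$, with $Z_y$ in place of $Y_{\kappa(y)}$ for each wire $y$ of $f$. Otherwise let $\tilde F_f$ be constant. In both cases $\tilde F_f$ is a string of $n$ bits.

A rule $(\mathcal{P},f)$ over $\mathcal{Y}$ involves at most $19\cdot17=323$ wires. So $\kappa$ is injective on them except with probability at most $\binom{323}{2}/k\le2^{16}/k$. For each such $\kappa$ the relabeled rule is a rule of $\mathcal{N}_k$, and $(\tilde F_f,\tilde F_{\mathcal{P}},W)$ has the same law as the corresponding variables of the code. Thus (\ref{fd}) yields
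\[
H(\tilde F_f|\tilde F_{\mathcal{P}},W,\kappa)\le n(1-R+2^{16}/k)+o(n),\qquad H(Z_y|\tilde F_y,W,\kappa)\le o(n).
\]
Apply the chain rule, conditionally on $(W,\kappa)$, to the given forms, then the derived forms in order, and finally the $Z_y$. We obtain
\[
|\mathcal{Y}|\,\lfloor nR\rfloor\le sn+dn(1-R+2^{16}/k)+o(n).
\]
The derivation is fixed, so we may divide by $n$, let $n\to\infty$, and then let $R\to\rho$.
\end{proof}

We obtain derivations by rewriting programs. Let $\Gamma$ be a nonempty finite set of \emph{states}. An \emph{instruction} is a permutation of $Q\times\Gamma$ of one of two kinds.
\begin{itemize}
\item A \emph{plain instruction} is $(x,g)\mapsto(x,\sigma(x)g)$, where $\sigma:Q\to\Sym(\Gamma)$ depends on at most $4$ coordinates. We say that it \emph{reads} these coordinates, and call it \emph{constant} if it reads none.
\item A \emph{flip at a coin $i$}, controlled by a set $B\subseteq\Gamma$, sends $(x,g)$ to $(x^{\oplus i},g)$ if $g\in B$, and fixes $(x,g)$ otherwise.
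\end{itemize}
A \emph{word} is a nonempty sequence of instructions, executed from right to left. Its inverse lists the inverse instructions in the opposite order.

\begin{dfn}
A \emph{move} makes one of the following replacements inside a word, in either direction. Here $\tau$ is a flip and all other instructions are plain.
\begin{enumerate}
\item[(M1)] $\theta_2\theta_1\leftrightarrow\theta$, if the two sides are equal as permutations.
\item[(M2)] $\theta\leftrightarrow\theta'$, if there is a clause such that $\theta$ and $\theta'$ agree whenever $x$ satisfies it.
\item[(M3)] $\tau\tau\leftrightarrow\id$.
\item[(M4)] $\tau\theta\leftrightarrow\theta'\tau$, if the two sides are equal as permutations, $\tau$ is a flip at $i$, and $\theta,\theta'$ read only coordinates among $x_1,\dots,x_i$.
\end{enumerate}
\end{dfn}

\begin{lemma}\label{lem:moves}
Let $\sT$ be a constant instruction given by an involution that moves exactly half of the states. If at most $a$ moves turn the word $\sT$ into the word $\id$, then
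\[
1-\rho(\mathcal{N}_k)\ge\frac1{20(a+1)}-\frac{2^{16}}k .
\]
\end{lemma}
Note that this bound does not depend on $|\Gamma|$.
\begin{proof}
A \emph{layer} is a family $y=(y_g)_{g\in\Gamma}$ of wires. Write $y[x,g]$ for $y_g(x)$. The \emph{connection} of an instruction $\theta$ from a layer $y$ to a different layer $y'$ consists of the $|\Gamma|$ forms
\[
x\mapsto y[x,g]+y'[\theta(x,g)],\qquad g\in\Gamma.
\]
For fixed $g$, the state of $\theta(x,g)$ takes at most $16$ values, so these are forms in the sense of Definition~\ref{def:rule}. From a connection we derive its reverse, the connection of $\theta^{-1}$ from $y'$ to $y$, with at most $|\Gamma|$ rules of at most $16$ premises each. From a connection and the wires of $y'$ we derive the wires of $y$, with $|\Gamma|$ rules of at most $17$ premises each.

Start with two layers $y^0,y^1$, and let the connection of $\sT$ from $y^0$ to $y^1$ be given. We follow the moves and maintain a path of distinct layers from $y^0$ to $y^1$ that spells the current word. All connections on the path, and their reverses, will be given or derived.

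A move replaces a subpath of length $1$ or $2$ by another with the same ends. If the new subpath has length $2$, we create a new layer for its middle and declare one of its two connections to be given. In (M4) we choose the connection of the flip. Exactly one connection of the new subpath is now missing. The old and new subpaths form a cycle of length at most $4$. Follow $(x,g)$ the other way around this cycle, from the start of the missing connection to its end, and add the expressions encountered. The intermediate terms cancel, and the sum is the missing form for $g$, evaluated at $x$. In (M2) this holds for all $x$ satisfying the clause, and in the other moves it holds for all $x$.

As $x$ varies with $g$ fixed, the number of forms used is at most $17$, $1$, $2$ and $18$ in (M1)--(M4), respectively. Here we use that a flip does not change the state. So each missing form follows by one rule, of type (R1) for (M1) and (M2), and of type (R2) for (M3) and (M4). Including reverses, a move costs at most $3|\Gamma|$ applications of rules.

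At the end we have the connections of both $\sT$ and $\id$ from $y^0$ to $y^1$. Declare one wire $y^0_g$ in each orbit of $\sT$ to be given. There are $3|\Gamma|/4$ orbits. The other wires of $y^0$ follow from
\[
y^0_{\sT g}=y^0_g+(y^0_g+y^1_{\sT g})+(y^0_{\sT g}+y^1_{\sT g}).
\]
Every other layer is joined to an older layer by a given connection, so all wires can be derived.

If $L\le a+2$ layers were created in total, we have $L|\Gamma|$ wires, at most $(L-\frac14)|\Gamma|$ given forms, and at most $(1+3a+L)|\Gamma|\le(4a+3)|\Gamma|$ applications of rules. Lemma~\ref{lem:lift} gives
\[
\tfrac14\le L(1-\rho)+(4a+3)(1-\rho+2^{16}/k)\le5(a+1)(1-\rho+2^{16}/k).\qedhere
\]
\end{proof}

\subsection{Short sequences of moves}\label{sec:short}

Since the number of states is free, we may \emph{add a register}. This means replacing $\Gamma$ by $\Gamma\times\Gamma'$ for a nonempty finite set $\Gamma'$, which the existing instructions ignore. Moves remain valid when a register is added. We write $w\sim w'$ \emph{at cost $a$} if, after adding registers, at most $a$ moves turn $w$ into $w'$. This relation is symmetric, it can be applied to subwords, and costs add along chains. All constants in the $O(\cdot)$ notation below are absolute.

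By (M1), two adjacent commuting plain instructions can be exchanged at cost $2$ if together they read at most $4$ coordinates. Also by (M1), $\id$ can be inserted or removed next to a plain instruction, and $w^{-1}w\sim\id$ at a cost linear in the length of $w$ if $w$ has only plain instructions. Call a word \emph{simple} if its instructions are plain and each reads at most one coordinate.

The following construction is a version of Potechin's \cite{Po}. Add a register that holds an arbitrary table $G:Q\to\Sym(\Gamma)$, and define three kinds of instructions on the states $(g,G)$.
\begin{itemize}
\item $\sS_i$ replaces $G$ by the table $u\mapsto G(u^{\oplus i})$ if $x_i=1$, and does nothing otherwise.
\item $\sE$ replaces $g$ by $G(0)g$.
\item For $\pi:Q\to\Sym(\Gamma)$, $\sA_\pi$ replaces $G$ by the table $u\mapsto\pi(u)G(u)$.
\end{itemize}
The $\sS_i$ commute with one another. The instructions $\sE$ and $\sA_\pi$ are constant, and $\sA_\pi\sA_{\pi'}=\sA_{\pi\pi'}$. With $\sS=\sS_1\cdots\sS_N$, the word $\sV=\sS^{-1}\sE\sS$ maps $(g,G)$ to $(G(x)g,G)$. Hence, for any $\pi$, the word
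\begin{equation}\label{prog}
\sA_\pi^{-1}\,\sV\,\sA_\pi\,\sV^{-1}
\end{equation}
is simple, has length $4N+4$, and maps $(g,G)$ to $(\pi(x)g,G)$. We say that it \emph{computes} $\pi$. If $\pi$ depends only on $x_1,\dots,x_t$, we may use tables on $\{0,1\}^t$, and the word then reads only these coordinates.

\begin{lemma}\label{lem:loop}
Let $w,w'$ be simple words of length at most $L$ that act in the same way on $\Gamma$ at every $x$ satisfying $\varphi$. Then $w\sim w'$ at cost $O(LN+mN^2)$.
\end{lemma}
\begin{proof}
Since $w\sim(ww'^{-1})w'$ at cost $O(L)$, it suffices to treat $w'=\id$. Add the table register. For a set $J$ of at most $3$ coordinates, let $x_J$ be $x$ with all coordinates outside $J$ set to zero. Let $\sE_J$ replace $g$ by $G(x_J)g$, and let $\sS_{\bar J}$ be the product of the $\sS_i$ with $i\notin J$. Bringing the $\sS_i$ with $i\in J$ next to $\sE$ and merging them with it gives
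\begin{equation}\label{front}
\sV\sim\sS_{\bar J}^{-1}\,\sE_J\,\sS_{\bar J}\qquad\text{at cost }O(N).
\end{equation}

We first transfer $w$ to the table. Let $\theta$ be an instruction of $w$, given by $\sigma:Q\to\Sym(\Gamma)$, and let $J$ be the set of coordinates it reads, so $|J|\le1$. Both $\theta$ and $\sA_\sigma$ commute with $\sS_i$ for $i\notin J$. Also $\theta\sE_J=\sA_\sigma^{-1}\sE_J\sA_\sigma$, because $\sigma(x_J)=\sigma(x)$. By (\ref{front}), $\theta\sV\sim\sA_\sigma^{-1}\sV\sA_\sigma$ at cost $O(N)$. The instructions of $w$ commute with every $\sA_\pi$, so we can repeat this for each of them in order of execution. Writing $\pi(x)$ for the action of $w$ at $x$, we obtain
\begin{equation}\label{absorb}
w\sV\sim\sA_\pi^{-1}\sV\sA_\pi\qquad\text{at cost }O(LN).
\end{equation}

Next we remove $\sA_\pi$, one clause at a time. Fix a clause, let $J$ be its set of coordinates, and let $\Delta\subseteq Q$ be the set of points that falsify it. Suppose that $\pi':Q\to\Sym(\Gamma)$ is the identity outside $\Delta$. We claim that
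\begin{equation}\label{clause}
\sA_{\pi'}^{-1}\sV\sA_{\pi'}\sim\sV\qquad\text{at cost }O(N^2).
\end{equation}
For $i\notin J$ the set $\Delta$ is invariant under $u\mapsto u^{\oplus i}$. Hence $\sS_i=\sS_i'\sS_i''$, where $\sS_i'$ moves only the table entries indexed by $\Delta$ and $\sS_i''$ moves only the others. All these instructions commute. By (M2), replace $\sE_J$ in (\ref{front}) by the instruction $\sE_J'$ that agrees with $\sE_J$ for $x\notin\Delta$ and does nothing for $x\in\Delta$. If $x\notin\Delta$ then $x_J\notin\Delta$. So $\sE_J'$ never consults an entry indexed by $\Delta$, and it commutes with each $\sS_i'$. Together $\sE_J'$ and $\sS_i'$ read at most $4$ coordinates.

We can therefore bring the two occurrences of each $\sS_i'$ together and cancel them. At cost $O(N^2)$ this turns $\sV$ into a word of length $O(N)$ made of $\sE_J'$ and the $\sS_i''$. Each of these commutes with $\sA_{\pi'}$, which alters only the entries indexed by $\Delta$. Thus $\sA_{\pi'}$ can be passed through this word and canceled, after which we restore $\sV$. This proves (\ref{clause}).

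By hypothesis $\pi$ is the identity at each point satisfying $\varphi$. Assign every other point to one clause that it falsifies. This writes $\pi=\pi_1\cdots\pi_m$, where $\pi_j$ is the identity wherever clause $j$ holds. By (\ref{absorb}) and $m$ uses of (\ref{clause}), $w\sV\sim\sV$. Finally $w\sim w\sV\sV^{-1}\sim\sV\sV^{-1}\sim\id$, within the stated cost.
\end{proof}

\begin{lemma}\label{lem:game}
If the value is at most $1/2$, there is an instruction $\sT$ as in Lemma~\ref{lem:moves} that can be turned into $\id$ by $O(mN^3)$ moves.
\end{lemma}
\begin{proof}
Let $q_t(x_1,\dots,x_t)$ be the probability of losing from the position $(x_1,\dots,x_t)$ under optimal play. Then $q_0\ge1/2$, $q_N$ vanishes at the points satisfying $\varphi$, and $2^{N+1}q_t$ is an even integer. We define even integers $\ell_t(x_1,\dots,x_t)$ with $0\le\ell_t\le2^{N+1}q_t$, starting from $\ell_0=2^N$. If $t$ is not a coin, then $q_t\ge q_{t-1}$, and we put $\ell_t=\ell_{t-1}$. If $t$ is a coin, then $q_t(\cdot,0)+q_t(\cdot,1)=2q_{t-1}$, and we put
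\begin{equation}\label{split}
\ell_t(\cdot,0)=\min\{2\ell_{t-1},\,2^{N+1}q_t(\cdot,0)\},\qquad \ell_t(\cdot,1)=2\ell_{t-1}-\ell_t(\cdot,0).
\end{equation}

Take as states the pairs $(b,\alpha)$, where $b\in\{0,1\}$ and $\alpha$ is an integer with $0\le\alpha<2^{N+1}$. Let $\sT_t(x)$ be the permutation that complements $b$ when $\alpha<\ell_t(x_1,\dots,x_t)$. Then $\sT=\sT_0$ is a constant involution that moves half of the states, and this remains true when registers are added. Let $w_0$ be the one-instruction word $\sT_0$. For $t\ge1$, apply (\ref{prog}) to the bit $b$, with tables on $\{0,1\}^t$, and let the choice of $\pi$ in $\sA_\pi$ depend on $\alpha$. This gives a simple word $w_t$ of length $O(N)$ that computes $\sT_t$. Its instructions all preserve $\alpha$ and read only coordinates among $x_1,\dots,x_t$.

We show that $w_t\sim\id$ at a cost $a_t$ satisfying
\[
a_N=O(mN^2),\qquad a_{t-1}\le a_t+O(mN^2).
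\]
The first bound follows from Lemma~\ref{lem:loop}, since $\ell_N=0$ wherever $\varphi$ holds. If $t$ is not a coin, then $\sT_{t-1}=\sT_t$, and the second bound also follows from Lemma~\ref{lem:loop}.

Let $t$ be a coin, and let $\tau$ be the flip at $t$ controlled by the states with odd $\alpha$. Each instruction $\theta$ of $w_t$ preserves $\alpha$, so $\tau\theta\tau$ is plain and reads no coordinate that $\theta$ does not read. By (M4) and (M3), $\tau w_t\tau\sim w'$ at cost $O(N)$, where $w'$ is a simple word of length $O(N)$. The word $w'$ restores all added registers, preserves $\alpha$, and complements $b$ exactly when
\begin{equation}\label{set}
\alpha<\ell_t\big(x_1,\dots,x_{t-1},\,(x_t+\alpha)\bmod2\big).
\end{equation}
Since $\ell_t$ is even, the number of $\alpha$ satisfying (\ref{set}) is $\ell_t(\cdot,0)/2+\ell_t(\cdot,1)/2$. By (\ref{split}) this equals $\ell_{t-1}$.

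For each $x$, choose a permutation of the values of $\alpha$ that carries $\{\alpha:\alpha<\ell_{t-1}\}$ onto the set (\ref{set}). Let $v$ be a word of the form (\ref{prog}) computing it. Then $v^{-1}w'v$ and $w_{t-1}$ are simple words of length $O(N)$ with the same action. By Lemma~\ref{lem:loop},
\[
w_{t-1}\sim v^{-1}w'v\sim v^{-1}\tau\,w_t\,\tau v\qquad\text{at cost }O(mN^2).
\]
The word $w_t$ occurs only once on the right. Replace it by $\id$ at cost $a_t$, and cancel what remains at cost $O(N)$. This proves the recurrence, and hence $a_0=O(mN^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $a=c_0mN^3$, where the integer constant $c_0$ is large enough for Lemma~\ref{lem:game}. Put $k=2^{16}\cdot40(a+1)$ and $\mathcal{N}=\mathcal{N}_k$. If the value is $1$, Lemma~\ref{lem:yes} gives the required code. If the value is at most $1/2$, Lemmas~\ref{lem:moves} and~\ref{lem:game} give
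\[
1-\rho(\mathcal{N})\ge\frac1{40(a+1)}\ge\frac{c}{mN^3},\qquad c=\frac1{80c_0}.
\]
The statements about $C_1$ follow from Theorem~\ref{th1}. For the last assertion, add two new nodes joined by parallel links until $|\mathcal{E}|^{-\eta}<\gamma/2$. This takes polynomially many links and changes no capacity. An approximation within $|\mathcal{E}|^{-\eta}$ then separates the two cases.
\end{proof}

\subsection{Larger wiretap sets and linear codes}

The rate of \cite{CY} estimates $C_z$ within an additive error $z$. The exponent of $z$ in this guarantee cannot be lowered in polynomial time, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{corollary}
For every fixed $\eta\in(0,1)$, it is PSPACE-hard to approximate $C_z(\mathcal{G})$ within an additive error $z^{1-\eta}$ when $\mathcal{G}$ and $z$ are both part of the input.
\end{corollary}
\begin{proof}
Let $\mathcal{G}=\mathcal{G}(\mathcal{N})$ be as in Theorem~\ref{th2}. Choose an integer $z>(2/\gamma)^{1/\eta}$ of polynomial size, and form $\mathcal{G}'$ by replacing each link with $z$ parallel links. The eavesdropper may observe all copies of one link, so a secure code of length $n$ for $\mathcal{G}'$ is a secure code of length $zn$ for $\mathcal{G}$. If the value is at most $1/2$, this gives $C_z(\mathcal{G}')\le z(K-\gamma)$.

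If the value is $1$, Lemma~\ref{lem:yes} and the scheme of Theorem~\ref{th1} give a binary linear code for $\mathcal{G}$ with rate $K$, zero error and perfect secrecy. These properties are rank conditions, so they persist over an extension field. Take a field large enough to label the links of $\mathcal{G}'$ by distinct elements. Run the code $z$ times independently, and let $X_e^{(l)}$ be the signal on link $e$ in run $l$. On the copy of $e$ labeled $\xi$, send $\sum_{l=1}^z\xi^{l-1}X_e^{(l)}$. The head of $e$ recovers all $z$ signals by inverting a Vandermonde matrix.

By linearity, the link labeled $\xi$ carries the signal on $e$ in a virtual run whose message and keys are the same combination of those of the $z$ actual runs. For any $z$ labels, the virtual runs are an invertible transform of the actual runs, and so are independent. The eavesdropper sees one link of each and learns nothing about their messages, which determine the actual messages. Thus $C_z(\mathcal{G}')=zK$. The two cases differ by at least $z\gamma>2z^{1-\eta}$.
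\end{proof}

Finally, Theorem~\ref{th1} shows that nonlinear codes may be needed for almost all of the gain from keys at non-source nodes. In a linear code over $\mathbb{F}_q$, the message and the private randomness are uniform vectors and all encoders are linear. Lengths, rates and entropies are then measured in symbols of $\mathbb{F}_q$.

\begin{corollary}
For every $\epsilon>0$ there is a network with minimum cut $K$ and $C_1=K$ in which linear codes, over any finite field and of any length, have secrecy rate at most $K-1+\epsilon$.
\end{corollary}
\begin{proof}
Blasiak, Kleinberg and Lubetzky \cite[Theorem 1.2]{BKL} constructed index coding instances in which the best vector linear broadcast rate $\beta_{\rm lin}$, over all finite fields, exceeds the broadcast rate $\beta\ge1$ by an arbitrarily large factor. Choose one with $\lceil\beta\rceil/\beta_{\rm lin}\le\epsilon$. Represent it as a problem $\mathcal{N}$ in which all sources feed a bottleneck of $\lceil\beta\rceil$ parallel links. Each receiver gets the output of the bottleneck and has direct links for its side information. Then $\rho(\mathcal{N})=1$, so $C_1(\mathcal{G}(\mathcal{N}))=K$, while zero-error linear codes for $\mathcal{N}$ have rate at most $\epsilon$.

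In a linear code for $\mathcal{G}(\mathcal{N})$, each $V_j$ is uniform on a vector space. The signal $\bm d_i$ is a linear function of $V_{j(i)}$ plus an independent vector that is uniform on a subspace. Reducing modulo this subspace, $T_i$ obtains without error a linear function of $V_{j(i)}$ of rank $I(V_{j(i)};\bm d_i)$. Let $h$ be the least of these ranks. Over a large enough extension field, each demanded $V_j$ can be restricted to an $h$-dimensional subspace on which the functions obtained by its terminals are all injective. Setting the randomness inside $\mathcal{N}$ to zero gives a zero-error linear code for $\mathcal{N}$ of rate $h/n$. Hence $h/n\le\epsilon$, and (\ref{key}) gives $R\le K-1+\epsilon$.
\end{proof}

\end{document}
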